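# Estimating the Optimal Value in Reinforcement Learning with Fewer Episodes than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a near-optimal policy in an episodic Markov Decision Process (MDP) with $S$ states takes $\Omega(S)$ episodes. We ask whether the optimal value $V^*$ can be estimated sooner, with no simulator and no structural assumption. For every fixed horizon $H$, number of actions $A$ and accuracy, we show that the minimax number of episodes at confidence $1-\delta$ is
$$\Theta\left(\frac{S+\log(1/\delta)}{\log\big(e+S/\log(1/\delta)\big)}\right).$$
This is $\Theta(S/\log S)$ for all $\delta\ge\exp(-S^{0.99})$. The algorithm runs a simulator-based planner on logged episodes and cancels the effect of missing data with signed weights. We also show that the saving is limited to short horizons. The coefficient of $S/\log S$ grows as $A^{\Theta(H)}$, and once $H\ge 2+4\log_A\log S$, every adaptive estimator needs $\Omega(S/(\log\log S)^6)$ episodes.

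## 1 Introduction

Sample complexity results in Reinforcement Learning (RL) usually concern the cost of producing a good policy. A more modest goal is to find out how good the best policy is. Kong, Valiant and Brunskill [10] introduced this problem, known as $V^*$ estimation, and Lee et al. [11] asked when it can be solved faster than learning. Their positive results are for linear contextual bandits under distributional assumptions. For general tabular MDPs with more than one decision, we know of no earlier bound that is sublinear in the number of states.

The question matters when a decision problem is still being designed. A team planning a multi-step tutoring system may want to know whether any policy built on its current states and actions is worth learning. Fast estimates of $V^*$ also improve online model selection in RL [12]. The obstacle is that $o(S)$ episodes may leave almost every state unvisited, while $V^*$ involves a maximization at each state and in each round.

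**Main Contributions.** First, we give an estimator that uses $O(S/\log S)$ episodes at every fixed $A$, $H$ and accuracy. It follows from a general reduction from simulator access to logged episodes. Second, we prove that its dependence on $S$ and $\delta$ is optimal at every confidence level. Third, we prove that its exponential dependence on $H$ is necessary. This places the critical horizon at order $\log\log S/\log A$.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb Z_q$ for the integers modulo $q$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants. Throughout, $S,A,H\ge2$, $\epsilon\in(0,1/10]$ and $\delta\in(0,1/3]$. We set
$$L=\log(1/\delta),\qquad \ell=\log(e+S/L),\qquad \Phi=(S+L)/\ell .$$

**Problem Formulation.** An instance has a state set $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A$, and rounds $h\in[H]$. The rewards $r_h(s,a)\in[0,1]$ are known. The kernels $P_h(\cdot|s,a)$ and the initial distribution are unknown. We write the latter as $P_0(\cdot|s_0,a_0)$, using a dummy round with one state, one action and no reward. The optimal values satisfy $V^*_{H+1}=0$ and
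$$V_h^*(s)=\max_a\Big\{r_h(s,a)+\sum_{s'}P_h(s'|s,a)V^*_{h+1}(s')\Big\},\qquad V^*=V_0^*(s_0).$$
Unknown random rewards reduce to this model with $2S$ states and $H+1$ rounds: round each reward randomly to a bit and store it in the next state.

**Dynamics.** Each episode starts from the initial distribution and lasts $H$ rounds. The agent may choose each action as a randomized function of everything it has seen. It cannot reset the environment to a chosen state.

**Definition 1.** An *$(\epsilon,\delta)$-estimator* is an agent whose output $\hat V$ satisfies $\Pr(|\hat V-V^*|\le\epsilon)\ge1-\delta$ on every instance.

**Objective.** We seek $n^*=n^*(S,A,H,\epsilon,\delta)$, the least $n$ such that some $(\epsilon,\delta)$-estimator always uses at most $n$ episodes.

## 2 Literature Review

The standard way to estimate $V^*$ is to learn a near-optimal policy [4, 13] and evaluate it. For fixed $A,H,\epsilon$, importance sampling with a union bound over policies gives $O(S+L)$ episodes, as in [8]. No method that outputs a policy can be sublinear in $S$ (Proposition 4). With a simulator, sparse sampling [9] estimates $V^*$ at a cost independent of $S$, but it must return to the same state many times. Estimators that are sublinear in the dimension are known for linear contextual bandits with Gaussian contexts [10] or suitable known moments [11].

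The closest results concern functionals of discrete distributions. Valiant and Valiant [17] and Jiao, Han and Weissman [7] showed that estimating the $L_1$ distance, and hence the Bayes error of binary classification, takes $\Theta(S/\log S)$ samples. Binary classification is a one-decision special case of our problem, so the constant-confidence case of Theorem 3 is essentially theirs. Very small failure probabilities for functionals of this kind appear in [1]. These functionals are sums of one term per symbol. The nested maxima that define $V^*$ do not have that form.

We borrow several tools. Our weights adapt the linear estimators for unseen species of [15, 18]. Our planner is a multilevel Monte Carlo scheme [6], of the kind applied to Bellman equations in [2]. The lower bounds use moment-matching priors [18], the approximate degree of OR [14], and its interpretation as bounded indistinguishability [3]. The new parts are the replay reduction and the multi-stage construction that compounds indistinguishability across rounds.

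## 3 Algorithm and Sample Complexity Upper Bounds

Section 3.1 describes the algorithm, Signed-Weight Replay (SWR). Section 3.2 states its guarantees.

### 3.1 Algorithm SWR

The input to SWR is a procedure written for a simulator.

**Definition 2 (Plan).** A *plan of size $m$* consists of a rooted forest with $m$ nodes at depths $0,\dots,H-1$, an action $a_v$ at each node $v$, and a function $F:\mathcal S^m\to[0,1]$. Roots carry the action $a_0$.

The *ideal execution* visits parents before children. The state $s_v$ of a node is the outcome of its parent, or $s_0$ at a root. A node at depth $h$ calls the triple $x_v=(h,s_v,a_v)$ and receives a fresh outcome from $P_h(\cdot|s_v,a_v)$. The *mean* $\bar F$ of the plan is the expectation of $F$ at the $m$ outcomes.

**Step 0: Parameters.** Given a plan and an accuracy $\eta\in(0,1)$, set
$$d=\Big\lceil\frac{\ell}{24m}\Big\rceil,\qquad T=\Big\lceil\frac{24e^{\ell/2}L}{\eta^2}\Big\rceil,\qquad w=\frac{4mA^H}{\eta}\Big(\frac Sd+2dmT\Big).\tag{1}$$

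**Step 1: Logging.** For each $h\in\{0,\dots,H-1\}$, draw an independent rate-one Poisson process on $[0,(m+1)w]$. If there are more than $2H(m+1)w$ points in total, output $0$. Otherwise, play one episode with uniformly random actions for each point. An episode from the $h$-th process is filed at its Poisson time in the *stream* of $(h,s_h,a_h)$, with *mark* $s_{h+1}$.

For $x=(h,s,a)$, let $p(x)$ be the probability that a uniformly random episode has $(s_h,a_h)=(s,a)$. Apart from the cap on the number of points, the streams are independent Poisson processes. Stream $x$ has rate $p(x)$ and independent marks with law $P_h(\cdot|s,a)$.

**Step 2: Weights.** Let $\mathcal L_d(\lambda)=\sum_{i=0}^d\binom di(-\lambda)^i/i!$ be the Laguerre polynomial. Define coefficients $c_y$ and weights $g(y)$, for integers $y\ge0$, by
$$\Big(\frac{1-\mathcal L_d(\lambda)}{d\lambda}\Big)^2=\sum_{y\ge0}c_y\lambda^y,\qquad g(y)=1-y!\,c_y.\tag{2}$$
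Then $g(0)=0$, and $g(y)=1$ for $y\ge2d-1$.

**Step 3: Replay.** The plan is run $T$ times on the streams, as displayed below.

> **Algorithm 1: Signed-Weight Replay**
>
> 1. Perform Steps 0–2. Give each stream $x$ a pointer $t_x=0$.
> 2. For $i=1,\dots,T$:
>    - Let $E_i=\{x:t_x>w\}$ be the set of *exhausted* streams. Set $W=1$.
>    - For each node $v$, parents first, with triple $x=x_v$:
>      - If $x\in E_i$, end this run with $Z_i=0$.
>      - Advance $t_x$ until it has passed $2d$ new points or has moved by $w$, whichever happens first. Let $y$ be the number of points passed.
>      - If $y=0$, end this run with $Z_i=0$. Otherwise, take the first new mark as the outcome of $v$, and multiply $W$ by $g(y)$.
>    - If all nodes have outcomes, set $Z_i=W\cdot F(\text{outcomes})$.
> 3. Output $\frac1T\sum_iZ_i$.

A stream that is not exhausted is read at most $m$ times in a run. Hence no pointer exceeds $(m+1)w$.

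### 3.2 Performance Guarantee of SWR

**Theorem 1.** For every instance and every plan of size $m$, SWR uses at most $CHm^3A^H\eta^{-3}\Phi$ episodes. With probability at least $1-\delta$, its output is within $\eta$ of $\bar F$.

**Theorem 2.** We have $n^*\le(CA^7)^H\epsilon^{-15}\,\Phi$.

Both theorems are proved in Appendix A. The data are collected without adaptation, and the state distribution may be arbitrarily uneven. Boosting a constant-confidence estimator by taking medians would multiply $S/\log S$ by $\log(1/\delta)$. Here, lowering $\delta$ from $1/3$ to $\exp(-S^{0.99})$ costs only a constant factor.

**Sketch Proof of Theorems 1 and 2.** A typical read finds no data, because its expected count $\lambda=wp(x)$ is of order $1/\log S$. Nevertheless, its expected weight lies between $1-2/(d\lambda)$ and $1$. The rare successful reads therefore compensate for the failures, as if the log were $d$ times longer.

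The price is a weight as large as $16^{dm}$. Taking $d$ proportional to $\ell/m$ keeps the required number of runs so small that the exhausted streams carry little probability. Finally, there is a plan of size $A^{O(H)}\mathrm{poly}(1/\epsilon)$ whose mean approximates $V^*/H$.

## 4 Sample Complexity Lower Bounds

All bounds in this section allow adaptive agents. Theorems 3 and 5 are proved in Appendix B.

### 4.1 Fixed Horizons

**Theorem 3.** We have $n^*\ge c\,\Phi$.

Together with Theorem 2, this gives $n^*=\Theta(\Phi)$ for every fixed $A,H,\epsilon$. The following standard observation shows that the rate is strictly below that of learning.

**Proposition 4.** For any agent that outputs a deterministic policy after at most $S/2$ episodes, there is an instance on which the policy loses at least $1/4$ with probability at least $1/2$.

*Proof.* Let the initial state be uniform. Give each state an independent, uniformly random winning action in $\{1,2\}$. This action leads to reward $1$ in round $2$, and all other actions lead to reward $0$. At least half of the initial states are never seen. Given the history, the policy is wrong on at least half of these with probability at least $1/2$. ∎

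### 4.2 Growing Horizons

**Definition 3 (Sketch of a Masked Instance).** An episode passes through $B$ stages and carries a hidden *type* in $\mathbb Z_q$. In each stage it lands in a random cell, and the agent sees the type plus a secret mask belonging to that cell. The agent's actions select an entry of a random table, which gives the next type.

Tables for type $0$ always contain a $0$, and other tables rarely do. However, any $k$ entries have the same law in both cases. The reward is $1$ if the final type is $0$. The two hypotheses differ only in the initial type.

To learn anything about a type in one stage, the agent needs information about $k+1$ types in the next. This requirement compounds across stages.

**Theorem 5.** If $S\ge CH^8$, then
$$n^*\ \ge\ \frac{c\,S}{H^6}\,\min\Big\{1,\ \frac{A^{(H-2)/4}}{\log S}\Big\}.$$

Thus no bound of the form $\mathrm{poly}(A,H)\cdot S/\log S$ can hold.

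**Corollary 6.** Let $\epsilon=1/10$, $\delta=1/3$ and $S\ge C$.

1. If $H\le c\log_A\log S$, then $n^*\le CS/\sqrt{\log S}$.
2. If $H\ge2+4\log_A\log S$, then $n^*\ge cS/(\log\log S)^6$.

*Proof.* Part 1 follows from Theorem 2. Appending rounds with no reward shows that $n^*$ is nondecreasing in $H$. Part 2 then follows from Theorem 5 at horizon $2+\lceil4\log_A\log S\rceil$. ∎

## 5 Conclusion

At every fixed horizon, the optimal value of a tabular MDP can be estimated from a vanishing fraction of the episodes needed to learn a policy. We determined the rate in $S$ and $\delta$, and the order of the horizon at which the logarithmic saving is lost. Our constants are large, and we make no claim of practical efficiency. The sharp exponent of $A^H$, the optimal dependence on $\epsilon$, and the need for the factor $H^6$ in Theorem 5 remain open.

## Appendix A. Performance Guarantee of Algorithm 1

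We analyze the streams without the cap in Step 1, and count reaching the cap as a failure. Let $\mathbb E_i$ denote expectation given everything read before run $i$.

### A.1 Proof of Main Theorems

*Proof of Theorem 1.* We first bound $|Z_i|$. If $d=1$, then $g$ takes values in $\{0,1\}$. If $d\ge2$, then $dm<\ell/12$, and Lemma 15 gives $|W|\le16^{dm}\le e^{\ell/4}$. In both cases $|Z_i|\le e^{\ell/4}$. By the Azuma–Hoeffding inequality,
$$\Pr\Big(\Big|\frac1T\sum_i(Z_i-\mathbb E_iZ_i)\Big|>\frac\eta2\Big)\le2\exp\Big(-\frac{T\eta^2}{8e^{\ell/2}}\Big)\le2e^{-3L}.$$
By Lemmas 7 and 8, with probability at least $1-e^{-3L}$, every $i$ satisfies
$$|\mathbb E_iZ_i-\bar F|\le mA^H\Big(\frac{2S}{dw}+\frac{4dmT}{w}\Big)=\frac\eta2 .$$
The number of points in Step 1 is Poisson with mean $\mu=H(m+1)w\ge24L$. It exceeds $2\mu$ with probability at most $e^{-\mu/3}\le e^{-3L}$. The total failure probability is at most $4\delta^3\le\delta$.

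It remains to bound the budget $2\mu$. We have $S/d\le24m\Phi$. Since $d\le\ell$ and $\ell^2\le3e^{\ell/2}$,
$$dT\le\frac{25\,\ell e^{\ell/2}L}{\eta^2}\le\frac{75\,Le^{\ell}}{\ell\,\eta^2}\le\frac{75e\,\Phi}{\eta^2}.$$
Thus (1) gives $w\le Cm^2A^H\eta^{-3}\Phi$, as required. ∎

*Proof of Theorem 2.* Take $\eta=\epsilon/(2H)$. Apply SWR to the plan of Lemma 9 and multiply the output by $H$. The error is at most $2H\eta=\epsilon$ with probability at least $1-\delta$. Substitute $m\le(1728A^2)^H(4H/\epsilon)^4$ into Theorem 1, and absorb the powers of $H$ into $C^H$. ∎

### A.2 Auxiliary Lemmas

Each read stops at a stopping time of its stream, and the streams are independent. By the strong Markov property, a new read of $x$ therefore sees a fresh marked Poisson process of rate $p(x)$, whatever was read before.

**Lemma 7 (Bias of one run).** For every $i$,
$$0\le\bar F-\mathbb E_iZ_i\le mA^H\Big(\frac{2S}{dw}+\sum_{x\in E_i}p(x)\Big).$$

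*Proof.* Let $\varphi(\lambda)=\mathbb E\,g(\mathrm{Poi}(\lambda))$. The count $y$ in a read of $x=(h,s,a)$ has the law of $\min\{\mathrm{Poi}(wp(x)),2d\}$, and the truncation does not change $g(y)$. Since $g(0)=0$ and the marks are independent of the times,
$$\mathbb E\big[g(y)\mathbf 1\{\text{outcome}=s'\}\,\big|\,\text{earlier reads}\big]=\varphi(wp(x))\,P_h(s'|s,a).$$
Applying this identity node by node gives
$$\mathbb E_iZ_i=\mathbb E_{\rm ideal}\Big[F\prod_v\varphi(wp(x_v))\,\mathbf 1\{x_v\notin E_i\}\Big],$$
where the right side refers to the ideal execution with $E_i$ held fixed. By Lemma 15, all factors lie in $[0,1]$, and
$$0\le\bar F-\mathbb E_iZ_i\le\sum_v\mathbb E_{\rm ideal}\Big[\frac{2}{dw\,p(x_v)}+\mathbf 1\{x_v\in E_i\}\Big].$$

The actions on the path from a root to $v$ are fixed by the plan. A uniformly random episode plays them with probability at least $A^{-H}$. Hence $\Pr_{\rm ideal}(x_v=x)\le A^Hp(x)$. Since $x_v$ takes at most $S$ values, the claim follows. ∎

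**Lemma 8 (Exhausted streams).** With probability at least $1-e^{-3L}$, we have $\sum_{x\in E_i}p(x)\le4dmT/w$ for all $i$.

*Proof.* Suppose a read of $x$ moves its pointer by $D$. Then $p(x)D$ is at most a sum of $2d$ fresh unit exponentials. So the conditional expectation of $e^{p(x)D/2}$ is at most $4^d$.

There are at most $mT$ reads, so the final pointers satisfy $\mathbb E\exp(\frac12\sum_xp(x)t_x)\le4^{dmT}$. By Markov's inequality, with probability at least $1-e^{-3L}$,
$$\sum_xp(x)t_x\le3dmT+6L\le4dmT.$$
Pointers only increase, so every stream in $E_i$ has final pointer greater than $w$. ∎

**Lemma 9 (A small plan).** For $\eta\in(0,1)$, there is a plan of size at most $(1728A^2)^H(2/\eta)^4$, not depending on the kernels, with $|\bar F-V^*/H|\le\eta$.

*Proof.* Divide all rewards by $H$, so that values lie in $[0,1]$. We construct estimators $\hat V_h^l(s)$ with $\|\hat V^l_h(s)-V_h^*(s)\|_{2}\le2^{-l}$ for all $s$. Set $\hat V^0_h=0$, and $\hat V^l_H(s)=\max_ar_H(s,a)$ for $l\ge1$. These make no calls.

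Let $h<H$ and $l\ge1$. For each action $a$ and each $i\in[l+1]$, call $(h,s,a)$ a total of $M_i=18A\cdot8^{l+1-i}$ times. At each outcome $s'$, compute $\hat V^i_{h+1}(s')-\hat V^{i-1}_{h+1}(s')$ with fresh calls. Average these $M_i$ differences, sum over $i$, and add $r_h(s,a)$. Denote the result by $\hat Q(a)$, and set $\hat V^l_h(s)=\max_a\hat Q(a)$.

The expectations telescope, so $\hat Q(a)$ has bias at most $2^{-(l+1)}$. A difference at level $i$ has $L_2$ norm at most $3\cdot2^{-i}$. Therefore
$$\mathrm{Var}\,\hat Q(a)\le\sum_{i=1}^{l+1}\frac{9\cdot4^{-i}}{M_i}\le\frac{4^{-(l+1)}}{A}.$$
The $L_2$ error of the maximum is at most $2^{-(l+1)}+(\sum_a\mathrm{Var}\,\hat Q(a))^{1/2}\le2^{-l}$.

Suppose each $\hat V^i_{h+1}$ makes at most $\kappa16^i$ calls, with $\kappa\ge1$. Then $\hat V^l_h$ makes at most
$$A\sum_{i=1}^{l+1}M_i\cdot3\kappa16^i\le1728A^2\kappa\,16^l$$
calls. The pattern of calls and actions does not depend on the outcomes, so it is a plan. Let $F$ be $\hat V_0^l(s_0)$ clipped to $[0,1]$, with $l=\lceil\log_2(1/\eta)\rceil$. ∎

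## Appendix B. Proof of Lower Bounds

### B.1 Full Definition of Instances

**Definition 4 (Gadget).** For integers $q\ge2$ and $j,k\ge1$, a *$(q,j,k,\gamma)$-gadget* is a pair of laws $\mu_{\rm good},\mu_{\rm bad}$ on tables $f:\mathcal A^j\to\mathbb Z_q$ such that:

- (G1) Each entry is uniform on $\mathbb Z_q$ under both laws.
- (G2) Any set of at most $k$ entries has the same joint law under both.
- (G3) A good table always contains a $0$. A bad table contains a $0$ with probability at most $\gamma$.

Fix a gadget and positive integers $B,N,J$ with
$$B\gamma\le\tfrac12,\qquad B\le q,\qquad Bj+1\le H,\qquad NqA^{j-1}\le S.\tag{3}$$
Put
$$\Lambda=40qJ^2,\qquad\rho=\frac1{1200q^2J},\qquad K=(k+1)^{B-1}.$$

**Cells.** A cell is a pair $(b,i)\in[B]\times[N]$, where $b$ is its stage. It has a uniform mask $\sigma_{b,i}\in\mathbb Z_q$ and a table $f_{b,i,t}$ for each $t\in\mathbb Z_q$. The table has law $\mu_{\rm good}$ if $t=0$, and $\mu_{\rm bad}$ otherwise. All these variables are independent.

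**Last-stage weights and shifts.** Apply Lemma 16 with degree $J$, range $[\Lambda]$ and tolerance $1/(10q)$. It gives a signed measure $\tau=\tau^+-\tau^-$ with $\|\tau^+\|=1+\|\tau^-\|$ and $\|\tau^-\|\le1/(20q)$. Independently of the masks and tables, draw i.i.d. pairs $(X_i,\xi_i)\in[\Lambda]\times\mathbb Z_q$, for $i\in[N]$, with
$$\Pr(X=x,\xi=0)=\frac{\tau^+(x)}{xD},\qquad\Pr(X=x,\xi=t)=\frac{\tau^-(x)}{xD}\quad(t\ne0),$$
where $D$ is the normalizing constant. Then
$$\bar x:=\mathbb EX=\frac{1+q\|\tau^-\|}{D}\ge1,\qquad\mathbb E[X\mathbf 1\{\xi\ne0\}]\le\frac{\bar x}{20}.\tag{4}$$
Set $\lambda_i=\rho X_i/\bar x$, so that $\mathbb E\lambda_i=\rho$ and $\lambda_i\le J/30$. Let $\omega_B$ be the distribution on $[N]$ proportional to $(\lambda_i)$. For $b<B$, let $\omega_b$ be uniform on $[N]$.

**Definition 5 (Masked Instance $\nu_\theta$, $\theta\in\{0,1\}$).** An episode enters stage $1$ with type $\theta$. On entering stage $b$ with type $t$, it draws $i\sim\omega_b$ and moves to the state $(i,z,\emptyset)$, where $z=t+\sigma_{b,i}$ is the *label*.

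The stage lasts $j$ rounds, and the third coordinate records the actions taken so far in the stage. After the action sequence $u\in\mathcal A^j$, the new type is $f_{b,i,t}(u)$ if $b<B$, and $f_{B,i,t+\xi_i}(u)$ if $b=B$.

In round $Bj+1$, the state is the final type, and the reward is $1$ if this type is $0$. All other rewards are zero, and later rounds leave the state unchanged.

The state determines $t=z-\sigma_{b,i}$, so this is an MDP. By (3), each round uses at most $S$ states.

**The experiment.** Given the instance, draw independent $Y_i\sim\mathrm{Poi}(\lambda_i)$ and let $n'=\sum_iY_i$. Assign $Y_i$ of the $n'$ episodes to cell $(B,i)$, in uniformly random order. Draw all earlier cells independently and uniformly. Given the instance and $n'$, the last-stage cells are i.i.d. from $\omega_B$. Hence this is an exact simulation of $n'$ episodes.

For $y\ge2$, let $a_y=\Pr(Y=y,\xi=0)$ and $a'_y=\Pr(Y=y,\xi=1)$. Using $(Y_i,\xi_i)$ and independent randomness, define a flag $R_i\in\{0,1\}$ such that $R_i=0$ when $Y_i\le1$, and
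$$\Pr(Y=y,\xi=t,R=0)=\min\{a_y,a'_y\}\qquad(y\ge2,\ t\in\mathbb Z_q).$$
Call cell $(B,i)$ *exposed* if $R_i=1$.

The *skeleton* consists of the flags and the cells of all $n'$ episodes. Its law does not depend on $\theta$ or on the agent. Given the skeleton, the hidden variables of different cells are independent, and the masks and tables keep their prior laws. Moreover, $\xi_i$ is uniform when $Y_i\ge2$ and $R_i=0$.

Let $\Gamma$ be the multigraph on cells in which each episode joins its cells in consecutive stages. Let $\mathcal G$ be the event that $\Gamma$ is a forest and every component has fewer than $K$ exposed cells. Parallel edges count as a cycle.

### B.2 Proof of Theorems 3 and 5

Throughout, let $\zeta=2q^2\exp(-cN/(q^3J^4))$, with $c$ as in Lemma 12.

**Proposition 10.** If an $(\epsilon,\delta)$-estimator uses $n\le N\rho/2$ episodes, then $2\delta+2\zeta\ge\Pr(\mathcal G)$.

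*Proof.* Run the estimator in the experiment, and play a fixed action in any remaining episodes. Guess $\theta=0$ exactly when $n'\ge n$ and $\hat V\ge0.775$. By Lemma 12, the error probability is at most $\delta+\zeta$ under each hypothesis. By Lemma 13, the two conditional error probabilities sum to $1$ for every skeleton in $\mathcal G$. ∎

*Proof of Theorem 3.* Consider two instances with total reward in $\{0,1\}$, determined by the initial state alone, and with mean $1/4$ or $3/4$. After $n$ episodes, the two error probabilities of any test sum to at least $2^{-n}$. Hence $n^*\ge\log_2(1/(2\delta))\ge cL$. This proves the theorem when $S\le C_0L$, for any absolute constant $C_0$.

Now let $S>C_0L$. Take a uniform bit $U$, the good table $(U,1-U,\dots,1-U)$ and the bad table $(U,\dots,U)$. They form a $(2,1,1,1/2)$-gadget. Set $B=1$, $N=\lfloor S/2\rfloor$ and $J=\lceil\log(S/L)\rceil$.

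Here $\mathcal G$ is the event that no cell is exposed. By Lemma 14,
$$\Pr(\mathcal G)\ge(1-e^{-J}/200)^N\ge e^{-L/200}\ge2.9\,\delta .$$
If $C_0$ is large, then $N/J^4$ exceeds a large multiple of $L$, so $\zeta\le\delta/4$. Proposition 10 now forces $n^*>N\rho/2=N/(9600J)\ge c\Phi$. ∎

*Proof of Theorem 5.* Let $q=4H$. Let $j$ be the least integer with $A^j\ge256H^2$, so that $A^{j-1}<256H^2$. Set $k=\lfloor A^{j/4}\rfloor$ and $B=\lfloor(H-1)/j\rfloor$.

If $B<2$, then $H\le2j$ and $A^{(H-2)/4}\le16H$. In this case Theorem 3 at $\delta=1/3$ gives the claim. So assume $B\ge2$.

Since $A^j\ge4qk^2$, Lemma 11 supplies a $(q,j,k,2/q)$-gadget. Take $N=\lfloor S/(1024H^3)\rfloor$ and $J=\lceil(\log S)/K\rceil$. Then (3) holds. As $Bj\ge H-j$,
$$K\ge A^{j(B-1)/4}\ge A^{(H-2j)/4}\ge\frac{A^{(H-2)/4}}{16H}.$$
Lemma 14 gives $\Pr(\mathcal G)\ge0.99$. The assumption $S\ge CH^8$ gives $N/(q^3J^4)\ge cS^{1/4}/\log^4S$, and hence $\zeta\le0.1$. Therefore $2\delta+2\zeta<\Pr(\mathcal G)$, and Proposition 10 yields
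$$n^*>\frac{N}{2400q^2J}\ge\frac{cS}{H^5}\min\Big\{1,\frac K{\log S}\Big\}.$$
Substituting the bound on $K$ completes the proof. ∎

### B.3 Auxiliary Lemmas

**Lemma 11 (Gadgets).** If $M:=A^j\ge4qk^2$, then a $(q,j,k,2/q)$-gadget exists.

*Proof.* Apply Lemma 16 with degree $k$, range $[M]$ and tolerance $1/q$, and call the signed measure $\upsilon$. Let $\mathbf 1_0$ be the unit mass at $0$. The probability measures
$$\frac{\upsilon^+}{\|\upsilon^+\|}\quad\text{(good)},\qquad\frac{\mathbf 1_0+\upsilon^-}{\|\upsilon^+\|}\quad\text{(bad)}$$
have the same moments up to degree $k$. Draw a size from one of them, and choose a uniform subset $U\subseteq\mathcal A^j$ of that size.

The probability of any membership pattern on at most $k$ positions is a polynomial of degree at most $k$ in the size. It is therefore the same in both cases. The good set is never empty. The bad set is nonempty with probability at most $1/(2q)$, so the common inclusion probability of a position is at most $1/(2q)$.

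In both cases, replace $U$ by $\mathcal A^j$ with the probability that makes the inclusion probability exactly $1/q$. This replacement probability is at most $1/q$. Set $f=0$ on $U$, and draw the other entries independently and uniformly from $\mathbb Z_q\setminus\{0\}$. Properties (G1)–(G3) follow. ∎

**Lemma 12 (Separation).** There is an absolute constant $c$ such that, with probability at least $1-\zeta$, we have $n'\ge N\rho/2$, $V^*(\nu_0)\ge0.9$ and $V^*(\nu_1)\le0.65$.

*Proof.* The variables $X_i/\bar x$ lie in $[0,\Lambda]$. By (4) and Hoeffding's inequality, the bounds
$$\sum_i\frac{X_i}{\bar x}\ge\frac{3N}4,\qquad\sum_{i:\,\xi_i\ne0}\frac{X_i}{\bar x}\le\frac{3N}{40}$$
each fail with probability at most $e^{-N/(800\Lambda^2)}$. Together they imply $\omega_B\{i:\xi_i\ne0\}\le1/10$. Given the first, a Poisson tail bound shows that $n'<N\rho/2$ has probability at most $e^{-N\rho/24}$.

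For $t\ne0$, let $z_b(t)=\omega_b\{i:f_{b,i,t}\text{ contains a }0\}$. The tables are independent of $\omega_b$, and $\sum_i\omega_b(i)^2\le\Lambda/N$. By Hoeffding's inequality, $z_b(t)>\gamma+1/(20B)$ has probability at most $e^{-N/(200B^2\Lambda)}$.

These are at most $q^2+3$ failure events, with total probability at most $\zeta$. Suppose none occurs.

In $\nu_0$, (G3) allows a policy to keep type $0$ until the last stage. It then earns reward $1$ whenever $\xi_i=0$. In $\nu_1$, reward requires some stage to turn a nonzero type into $0$. Under any policy, this has probability at most
$$\sum_b\max_{t\ne0}z_b(t)+\frac1{10}\le\frac12+\frac1{20}+\frac1{10}=0.65.\qquad∎$$

**Lemma 13 (Indistinguishability).** Given any skeleton in $\mathcal G$, the transcript of any agent has the same law for $\theta=0$ and $\theta=1$.

*Proof.* The probability of a transcript is a product of two factors. The first is the agent's probability of choosing its actions given its observations, and this does not involve $\theta$. The second is the probability that those actions, fixed in advance, produce the observed labels and final types. We may therefore fix all actions and observations.

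*Factorization.* For a visited cell $v$, let $\Psi_v(\mathbf t,\mathbf t')$ be the conditional probability that visitors with incoming types $\mathbf t$ receive the observed labels and the outgoing types $\mathbf t'$. In stage $B$, the vector $\mathbf t'$ is fixed at its observed value. By independence across cells, the second factor equals
$$\sum_{\text{types on the edges of }\Gamma}\ \prod_v\Psi_v,\tag{5}$$
with all incoming types in stage $1$ equal to $\theta$.

Call a function *shift-invariant* if it is unchanged when one constant is added to all incoming types. The function $\Psi_v$ is the product of a label probability and an outgoing-type probability. The label probability is shift-invariant because the mask is uniform. We also have the following properties.

- **(a)** If $v$ is in a stage $b<B$, summing $\Psi_v$ over all outgoing types but one gives a function that does not depend on the remaining one. This follows from (G1).
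- **(b)** If $v$ is in a stage $b<B$, summing $\Psi_v$ over all but at most $k$ outgoing types gives a shift-invariant function. Indeed, visitors of equal type read one table, and different types read independent tables. A shift preserves this grouping, and (G2) applies within each group.
- **(c)** If $v$ is an unexposed cell of stage $B$, then $\Psi_v$ is shift-invariant. With one visitor, this follows from (G1). With more, it holds because $\xi_i$ is uniform.

*Fourier expansion.* Expand each $\Psi_v$ in the characters of $\mathbb Z_q$, in all its variables. The sum in (5) keeps only the terms in which the two frequencies on each edge cancel. Fix a nonzero such term, and call an edge *active* if its frequency is nonzero. Call a cell *charged* if its incoming frequencies have nonzero sum in $\mathbb Z_q$. Properties (a)–(c) give:

1. No cell has exactly one active outgoing edge.
2. A charged cell in a stage $b<B$ has at least $k+1$ active outgoing edges.
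3. A charged cell in stage $B$ is exposed.

The term can depend on $\theta$ only if some cell of stage $1$ is charged. We show that this cannot happen.

*Counting exposed cells.* Consider an active edge between stages $b$ and $b+1$. Deleting it splits its tree into two sides. We claim that each side contains at least $(k+1)^{B-1-b}$ exposed cells. We use induction on the size of the side. Let $v$ be the endpoint in that side.

If $v$ is in stage $b$, it has another active outgoing edge by rule 1. The far side of that edge is strictly contained in the present side, so the induction hypothesis applies. The same argument works if $v$ is in stage $b+1$ and has another active incoming edge.

Otherwise, $v$ is in stage $b+1$ and is charged. If $b+1=B$, it is exposed by rule 3. If $b+1<B$, it has at least $k+1$ active outgoing edges by rule 2. Their far sides are disjoint, and each contains at least $(k+1)^{B-2-b}$ exposed cells by induction. This proves the claim.

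A charged cell in stage $1$ would therefore have at least $(k+1)^{B-1}=K$ exposed cells in its component. This follows from rule 2 and the claim if $B\ge2$, and from rule 3 if $B=1$. The event $\mathcal G$ excludes it. ∎

**Lemma 14 (The skeleton).** We have $\Pr(R=1)\le e^{-J}/200$. If $B\ge2$ and $JK\ge\log N$, then $\Pr(\mathcal G)\ge0.99$.

*Proof.* *Moment bounds.* Write $\lambda(x)=\rho x/\bar x$. For $y\ge2$, expanding $e^{-\lambda(x)}$ gives
$$a_y-a'_y=\frac{\rho}{\bar xD}\sum_{r\ge0}\frac{(-1)^r}{r!\,y!}\sum_x\tau(x)\lambda(x)^{y-1+r}.$$
The inner sum vanishes when $1\le y-1+r\le J$. We also have $\bar xD\ge1$, $\|\tau\|\le2$, $\lambda(x)\le J/30$ and $\Pr(Y=y,R=1)\le q|a_y-a'_y|$. Grouping terms by $s=y-1+r$ and using $s!\ge(s/e)^s$, we obtain
$$\mathbb E[RYe^Y]\le2eq\rho\sum_{s>J}\frac{\big((1+e)J/30\big)^s}{s!}\le2eq\rho\sum_{s>J}e^{-s}\le\frac{e^{-J}}{200qJ}.$$
This proves the first claim.

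For $Y\sim\mathrm{Poi}(\lambda)$ with $\lambda\le J/30$, we have $\mathbb E[Ye^{Y/J}]=\lambda e^{1/J}\exp(\lambda(e^{1/J}-1))\le3\lambda$. Since $B\le q$,
$$\alpha:=BJ\,\mathbb E[Ye^{Y/J}]\le\frac1{400},\qquad\beta:=BJ\,\mathbb E[RYe^{Y/J}]\le\frac{e^{-J}}{200}.$$

*Cycles.* Replace the path of each episode by a star centered at its last-stage cell. This preserves the components and the number of edges, so it preserves whether the graph is a forest.

A cycle of length $2r$ in the new graph, with $r\ge1$, alternates between $r$ distinct last-stage cells and $r$ distinct earlier cells. Condition on the last-stage assignment. For given last-stage cells, there are at most $\prod Y_i^2$ choices of episodes and $(BN)^r$ choices of earlier cells. Each choice occurs with probability at most $N^{-2r}$.

Summing over last-stage cells and averaging, the expected number of such cycles is at most $(B\,\mathbb EY^2)^r\le\alpha^r$. Hence a cycle exists with probability at most $1/399$.

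*Components.* Call two last-stage cells *linked* if an episode of one and an episode of the other share an earlier cell. A component with at least $K$ exposed cells yields a tree of links on some $r\ge K\ge2$ last-stage cells, $K$ of which are exposed.

Condition again on the last-stage assignment, and fix such a tree. A link $\{i,i'\}$ has at most $BY_iY_{i'}$ possible witnesses, each consisting of two episodes and a stage. Fixed witnesses for all links impose $r-1$ equalities among independent uniform cell indices. These equalities contain no cycle, so they hold with probability $N^{-(r-1)}$. By the weighted form of Cayley's formula,
$$\sum_{\text{trees}}\prod_iY_i^{\deg i}=\Big(\prod_iY_i\Big)\Big(\sum_iY_i\Big)^{r-2}\le r!\,J^r\prod_iY_ie^{Y_i/J}.$$
Now sum over the $\binom Nr$ sets of cells and the $\binom rK$ choices of exposed cells, and take expectations. Some component has at least $K$ exposed cells with probability at most
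$$\frac NB\sum_{r\ge K}\binom rK\alpha^{r-K}\beta^K=\frac{N\beta^K}{B(1-\alpha)^{K+1}}\le\frac{2Ne^{-JK}}{100^K}\le2\cdot10^{-4}.$$
Adding the two bounds proves the lemma. ∎

## Appendix C. Technical Inequalities

**Lemma 15.** The weights in (2) satisfy $|g(y)|\le16^d$. For $\lambda>0$, the function $\varphi(\lambda)=\mathbb E\,g(\mathrm{Poi}(\lambda))$ satisfies
$$\max\Big\{0,\ 1-\frac2{d\lambda}\Big\}\le\varphi(\lambda)\le1.$$

*Proof.* Let $Q(\lambda)=(1-\mathcal L_d(\lambda))/(d\lambda)$. Then
$$Q(\lambda)=\sum_{i<d}b_i\frac{\lambda^i}{i!},\qquad b_i=\frac{(-1)^i}{(i+1)^2}\binom{d-1}i .$$
Thus $y!\,c_y=\sum_i\binom yib_ib_{y-i}$. This vanishes for $y>2d-2$, and otherwise has absolute value at most $2^{2d-2}4^{d-1}$. The bound on $g$ follows.

By (2), $1-\varphi(\lambda)=(e^{-\lambda/2}Q(\lambda))^2$. We use two classical facts [16]: $|\mathcal L_i(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$, and $\mathcal L_d'=-\sum_{i<d}\mathcal L_i$. The first gives $|Q(\lambda)|\le2e^{\lambda/2}/(d\lambda)$. Together with $\mathcal L_d(0)=1$, the two facts also give $|Q(\lambda)|\le e^{\lambda/2}$. Hence
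$$0\le1-\varphi(\lambda)\le\min\Big\{1,\frac2{d\lambda}\Big\}^2\le\min\Big\{1,\frac2{d\lambda}\Big\}.\qquad∎$$

**Lemma 16.** Let $J\ge1$ (the degree) and $M$ be integers, and let $\eta\in(0,1]$ (the tolerance). If $M\ge4J^2/\eta$, there is a signed measure $\tau$ on $[M]$ such that $\sum_x\tau(x)u(x)=u(0)$ for every polynomial $u$ of degree at most $J$. Its positive and negative parts satisfy $\|\tau^+\|=1+\|\tau^-\|$ and $\|\tau^-\|\le\eta/2$, where $\|\cdot\|$ is the $\ell_1$ norm.

*Proof.* Suppose $|u|\le1$ on $[M]$, and let $U=\max_{[0,M]}|u|$. Markov's polynomial inequality [5] states that $|u'|\le2J^2U/M$ on $[0,M]$. Every point of $[0,M]$ is within distance $1$ of $[M]$. Hence $U\le1+\eta U/2$, which gives $|u(0)|\le1+\eta$.

So $u\mapsto u(0)$ is a linear functional of norm at most $1+\eta$ on a subspace of $\ell_\infty([M])$. By the Hahn–Banach theorem, it is represented by some $\tau$ with $\|\tau\|\le1+\eta$. Taking $u=1$ gives $\|\tau^+\|-\|\tau^-\|=1$, and the bound on $\|\tau^-\|$ follows. ∎
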